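\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}

\title{A Short Proof of the Hybrid Maximum Principle\\ for Regular Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid maximum principle, in the geometric form of Clark, Oprea and Graven,
lifts an optimal trajectory with resets to a trajectory of a hybrid Hamiltonian
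system. We give a short proof from the inverse function theorem and one
supporting hyperplane. It does not invoke the classical maximum principle, and
it treats terminal costs and fixed end-points together. We keep the standing
assumptions of smoothness, normality and (pointwise) uniqueness of the jump. The
minimizer is taken to be regular: its control is bounded and measurable, and it
meets the closure of the guard only at finitely many transversal resets. Without
regularity the statement fails.

We also prove directly that the lifted flow is symplectic wherever it is smooth.
Steady Zeno trajectories are shown to be negligible when the guard is closed and
the boundary identity property holds, and when the reset is of mechanical type.
\end{abstract}

\section{Introduction}
An optimal path cannot be improved by a small change, and each kind of change
yields a necessary condition. For a hybrid system, which flows until it meets a
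guard $S$ and then jumps by a reset $\Delta$, the awkward point is that changing
the control also moves every later jump. The problem is to minimize
\[
  \int_0^T \ell(t,x,u)\,dt+g(x(T))
  \qquad\text{subject to}\qquad
  \begin{cases}
    \dot x=f(t,x,u), & (t,x)\notin S,\\
    (t,x^+)=\Delta(t,x^-), & (t,x^-)\in S.
  \end{cases}
\]

An example suggests how to avoid tracking the jumps. Take $\dot x=u$ and
$\ell=|u|^2/2$ in the plane, with a line as the guard and a translation as the
reset. A path from $A$ to $B$ that jumps from $z$ at time $\tau$, and has
constant velocity before and after, costs
\[
  \frac{|z-A|^2}{2\tau}+\frac{|B-\Delta(z)|^2}{2(T-\tau)}.
\]
Stationarity in $z$ says that the tangential velocity is conserved, and
stationarity in $\tau$ says that the energy is conserved. The whole Hamiltonian
jump condition appears once the impact point $(\tau,z)$ is an independent
variable.

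The main theorem of Clark, Oprea and Graven \cite[Theorem 4.8]{COG} is the
general form of this observation. It is stated there with references to the
literature in place of a proof. The sequel \cite{CO} derives the jump from the
hybrid variational equation and refers elsewhere for the rest. Existing proofs
follow two main routes.
The first carries needle variations across the resets
\cite{Sussmann,GP,TC,PC}. With a fixed end-point and a measurable control,
needle variations also call for Lebesgue points and a fixed point theorem; see
\cite[Remark 4]{DO14}.
The second, due to Dmitruk and Kaganovich \cite{DK}, is the simplest we know. It
rescales all arcs to one interval, applies the classical maximum principle to the
product system, and translates the result back. The analytic work then lies in
the classical theorem. Bayen, Bouali and Bourdin \cite{BBB} showed that this
reduction has to be adapted when the position of the state forces the switches.

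Our contribution is a single short argument that replaces both the reduction and
the classical theorem. We vary the minimizer in three ways, and each gives one
conclusion.
\begin{center}
\begin{tabular}{l|l}
Variation & Conclusion\\ \hline
insert a short piece with constant control & a lower bound for the Hamiltonian\\
change the speed by one constant factor & the optimal control attains the bound\\
move the end-points of the arcs & the jump and terminal conditions
\end{tabular}
\end{center}
These variations are $C^1$ in their parameters even when the control is only
measurable. Hence the ordinary inverse function theorem suffices. No Lebesgue
points, fixed point theorem, derivatives of impact times, or compactness argument
for multipliers are needed.

The ingredients are old, and only their arrangement is offered as new. Inserting
pieces and rescaling time is the $v$-change of Dubovitskii and Milyutin
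\cite{DM}, developed by Dmitruk and Osmolovskii \cite{DO14,DO18}. Treating the
junctions as unknowns comes from multiprocesses \cite{CV,DK} and multiple
shooting. Separating a cone of variations from the direction of decreasing cost
goes back to \cite{PBGM}.

Section~\ref{sec:hybrid} defines the systems and their regular trajectories, and
Section~\ref{sec:problem} states the problem. Section~\ref{sec:necessary} proves
the maximum principle for regular minimizers, and then the invariance of the
symplectic form \cite[Theorem 4.9]{COG}. Section~\ref{sec:zeno} treats the
application to Zeno trajectories \cite[Theorem 7.8]{COG}, and
Section~\ref{sec:ball} gives an example. Regularity is not listed among the
hypotheses of \cite[Theorem 4.8]{COG}. Appendix~\ref{app} shows that it cannot be
omitted, and that it follows from the conclusion of that theorem when the guard
is closed and the end-points lie off it. No result of \cite{COG} or \cite{CB} is
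used.

All data are smooth, and a superscript $\pm$ denotes a one-sided limit. We use the
standard fact that solutions of a smooth differential equation with a fixed
bounded measurable input are $C^1$ in initial values and parameters, with
derivatives given by the linearized equation.

\section{Hybrid Systems}\label{sec:hybrid}
We allow the data to depend on time, since this requires no extra work.

\begin{definition}[Hybrid Control System]
A hybrid control system $(M,\U,S,f,\Delta)$ consists of
\begin{enumerate}
\item an $n$-dimensional manifold $M$ and a closed set $\U\subset\R^m$,
\item a field $f(t,x,u)\in T_xM$, smooth for $u$ in a neighborhood of $\U$,
\item an embedded hypersurface $S\subset\R\times M$, the guard, and
\item a smooth map $\Delta:S\to\R\times M$, the reset, which preserves $t$ and
satisfies $S\cap\Delta(S)=\emptyset$.
\end{enumerate}
\end{definition}

Near each of its points, $S$ is the zero set of a function $h$ with $dh\neq0$.
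As in \cite{COG}, the sign of $h$ is part of the data. We write
$\dot h=h_t+h_xf$. In a time-independent system $S=\R\times S_0$ with
$S_0\subset M$. A trajectory solves $\dot x=f(t,x,u(t))$ for a measurable
$\U$-valued control, and it must reset whenever it reaches $S$.

\begin{definition}[Regular Trajectory]\label{def:regular}
A trajectory on $[0,T]$ is regular if
\begin{enumerate}
\item[(R1)] its control is bounded and it has finitely many reset times
$0<t_1<\dots<t_k<T$,
\item[(R2)] its arcs, end-points included, meet $\overline S$ only at the $k$
points $(t_i,x(t_i^-))$, and
\item[(R3)] for some $a>0$, we have $\dot h\ge a$ almost everywhere on a short
interval ending at each $t_i$.
\end{enumerate}
\end{definition}

Conditions of this kind are customary; compare \cite[Section II]{PC}.

\section{Problem Statement}\label{sec:problem}
Problems 3.2 and 3.3 of \cite{COG} are the two cases of the following.

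\begin{problem}\label{prob}
Minimize $\int_0^T\ell(t,x,u)\,dt+g(x(T))$ over all trajectories with $x(0)=x_0$
and $x(T)\in M_f$. Here either $M_f=M$ (terminal cost), or $M_f=\{x_f\}$ and
$g=0$ (fixed end-points).
\end{problem}

\section{Necessary Conditions for Optimality}\label{sec:necessary}
For a constant $p_0\ge0$ and $p\in T_x^*M$, put
\[
  \hat H(t,x,p,u)=p_0\,\ell(t,x,u)+\langle p,f(t,x,u)\rangle,\qquad
  H(t,x,p)=\inf_{u\in\U}\hat H(t,x,p,u).
\]
A covector $p^-$ over $(t,x)\in S$ and a covector $p^+$ over $\Delta(t,x)$
satisfy the \emph{jump condition} if
\begin{equation}\label{eq:jump}
  (p^+dx-H^+dt)\circ\Delta_*=p^-dx-H^-dt\qquad\text{on }T_{(t,x)}S .
\end{equation}
For a time-independent system this says that $H^+=H^-$ and that
$p^+\circ\Delta_*=p^-$ on $TS_0$.

The next two assumptions serve only to define the lifted system. In both,
$p_0=1$.

\begin{assume}\label{ass:smooth}
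The infimum defining $H$ is attained at a control $u(t,x,p)$ that depends
smoothly on its arguments. In particular, $H$ is smooth.
\end{assume}

On $\PP=\R\times T^*M$ we then have the vector field $Z=\partial_t+X_H$, the
action form $\vartheta_H=p\,dx-H\,dt$, and the extended guard
\[
  S^*=\{(t,x,p):(t,x)\in S,\ Zh>0\}.
\]

\begin{assume}\label{ass:reset}
At each point of $S^*$, equation \eqref{eq:jump} has exactly one solution $p^+$,
and the resulting map $\tilde\Delta:S^*\to\PP$ is smooth.
\end{assume}

These correspond to Assumptions 4.1 and 4.4 of \cite{COG}. We read the uniqueness
in the latter pointwise, which is how Propositions 4.6 and 4.7 there verify it.
With $\iota:S^*\hookrightarrow\PP$, condition \eqref{eq:jump} becomes the
defining equation of the extended reset in \cite{COG},
\begin{equation}\label{eq:action}
  \tilde\Delta^*\vartheta_H=\iota^*\vartheta_H .
\end{equation}
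The \emph{lifted system} follows $Z$ and applies $\tilde\Delta$ on $S^*$.

\subsection{The Maximum Principle}

\begin{theorem}[Hybrid Maximum Principle]\label{thm:HMP}
Let $(x^*,u^*)$ be a regular trajectory that solves Problem~\ref{prob}. There are
$p_0\in\{0,1\}$ and covectors $p(t)\in T^*_{x^*(t)}M$, Lipschitz on each arc,
with $(p_0,p(T))\ne0$, such that
\begin{enumerate}
\item $\dot p=-\partial_x\hat H(t,x^*,p,u^*)$ and
$\hat H(t,x^*,p,u^*)=H(t,x^*,p)$ almost everywhere,
\item the jump condition \eqref{eq:jump} holds at every reset, and
\item for the terminal cost problem, $p_0=1$ and $p(T)=dg_{x^*(T)}$.
\end{enumerate}
If $p_0=1$ and Assumptions~\ref{ass:smooth} and~\ref{ass:reset} hold, then
$(t,x^*(t),p(t))$ is a trajectory of the lifted system.
\end{theorem}

Assumption 4.2 of \cite{COG} is that one may take $p_0=1$. The last sentence,
together with item 3, is therefore the conclusion of \cite[Theorem 4.8]{COG}.

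\begin{proof}
Adjoin the accumulated cost $c$ and the time $t$ to the state:
\[
  y=(c,t,x),\qquad F(y,u)=\big(\ell(t,x,u),\,1,\,f(t,x,u)\big),\qquad
  G(y)=c+g(x).
\]
Let $\Delta$ act on $y$ by leaving $c$ fixed. Put $t_0=0$, $t_{k+1}=T$ and
$I_i=[t_{i-1},t_i]$. The minimizer becomes a curve $y^*(s)$ that starts at
$(0,0,x_0)$ and solves $y'=F(y,u^*(s))$ on each $I_i$. Its $i$th arc ends at a
point $z_i^*\in\Sigma_i$, where
\[
  \Sigma_1=\dots=\Sigma_k=\R\times S,\qquad
  \Sigma_{k+1}=\R\times\{T\}\times M_f .
\]

\medskip\noindent\emph{Step 1: Variations.}
Fix a finite list of pairs $(s_j,w_j)$, with $w_j\in\U$ and each $s_j$ interior
to some $I_i$. The parameters are points $z_i\in\Sigma_i$, a speed $\rho$, and
real numbers $\varepsilon_j$. We take $\xi=(z,\rho,\varepsilon)$ near
$\xi^*=(z^*,1,0)$.

The $i$th varied arc starts at $\Delta(z_{i-1})$, or at $y^*(0)$ if $i=1$, and
solves
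\[
  y'=\rho\,F(y,u^*(s)),\qquad s\in I_i ,
\]
except that at each $s=s_j$ we hold $s$ still and follow the vector field
$F(\cdot,w_j)$ for time $\varepsilon_j$. Pairs with the same $s_j$ are taken in
the order listed. Call the end-point $E_i(\xi)$. Using a chart at each $z_i^*$,
record the change of cost and the gaps:
\[
  \Psi(\xi)=\big(G(z_{k+1})-G(z_{k+1}^*),\ E_1-z_1,\ \dots,\
  E_{k+1}-z_{k+1}\big)\in\R^D,
\]
where $D=1+(k+1)(n+2)$. Each $E_i$ is a finite composition of flows. So $\Psi$ is
$C^1$ on a full neighborhood of $\xi^*$, and $\Psi(\xi^*)=0$. With
$v=(-1,0,\dots,0)$, we claim that
\begin{equation}\label{eq:optimal}
  \Psi(\xi)\ne\tau v\qquad
  \text{if $\tau>0$, all $\varepsilon_j\ge0$, and $\xi$ is close to $\xi^*$.}
\end{equation}

Suppose that the gaps vanish and all $\varepsilon_j\geq0$. Along the varied arcs,
$t$ increases from $0$ to $T$ at rate $\rho$ or $1$. Parametrized by $t$, they
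solve the control equation for a measurable $\U$-valued control. They are joined
by resets, end in $M_f$, and cost $G(z_{k+1})$. Optimality gives
\eqref{eq:optimal} once we know that they meet the guard nowhere else.

Choose short intervals $[t_i-\delta,t_i]$, $i\le k$, on which (R3) holds and
which contain no $s_j$. The varied arcs tend uniformly to $y^*$ as $\xi\to\xi^*$.
Outside these intervals they therefore miss $\overline S$, by (R2). Inside them
$dh/ds\ge a/2$, by (R3) and the boundedness of $u^*$, so $h$ vanishes only at
$s=t_i$. This proves \eqref{eq:optimal}.

\medskip\noindent\emph{Step 2: The multiplier.}
Let $\Phi_i(s)$ be the differential at $y^*(s)$ of the unvaried flow from $s$ to
$t_i$. At $\xi^*$,
\begin{equation}\label{eq:dE}
\begin{split}
  \delta E_i={}&\Phi_i(t_{i-1})\,\Delta_*\delta z_{i-1}
   +\delta\rho\int_{I_i}\Phi_i(s)F(y^*(s),u^*(s))\,ds\\
   &+\sum_{s_j\in I_i}\delta\varepsilon_j\,\Phi_i(s_j)F(y^*(s_j),w_j),
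\end{split}
\end{equation}
where the first term is absent for $i=1$. Let $K\subset\R^D$ be the set of all
derivatives $\delta\Psi$ with every $\delta\varepsilon_j\ge0$, taken over all
lists. Lists can be merged. So by \eqref{eq:dE}, $K$ is a convex cone, and any
finitely many of its elements come from a single list.

Suppose that $v$ is interior to $K$. Then $v=b_1+\dots+b_D$ for a basis
$b_1,\dots,b_D\in K$: take the vertices of a small simplex in $v+v^\perp$ with
barycenter $v$, and divide by $D$. Write $b_\alpha=d\Psi(\eta_\alpha)$ for a
single list, where each $\eta_\alpha$ has nonnegative $\varepsilon$-components.
Choose coordinates on the $\Sigma_i$. The map
\[
  \R^D\ni r\longmapsto\Psi\Big(\xi^*+\sum_\alpha r_\alpha\eta_\alpha\Big)
\]
has an invertible differential at $0$. By the inverse function theorem it takes
the value $\tau v$ at a point $r=\tau(1,\dots,1)+o(\tau)$. For small $\tau>0$ all
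$r_\alpha$ are positive, so all $\varepsilon_j\ge0$. This contradicts
\eqref{eq:optimal}.

Thus $v$ is not interior to the convex cone $K$, and some nonzero covector
$(p_0,\lambda_1,\dots,\lambda_{k+1})$ is nonnegative on $K$ and nonpositive on
$v$. That is, $p_0\ge0$ and
\begin{equation}\label{eq:separate}
  p_0\,dG(\delta z_{k+1})+\sum_i\langle\lambda_i,\delta E_i-\delta z_i\rangle\ge0
  \qquad\text{whenever all }\delta\varepsilon_j\ge0 .
\end{equation}
Scale it so that $p_0\in\{0,1\}$.

\medskip\noindent\emph{Step 3: The conditions.}
On $I_i$ put $\lambda(s)=\lambda_i\circ\Phi_i(s)$. This solves the adjoint
equation $\lambda'=-\lambda\,\partial_yF(y^*,u^*)$. Substitute \eqref{eq:dE} into
\eqref{eq:separate} and vary one parameter at a time. Since $\delta\rho$ and
$\delta z_i$ may have either sign,
\begin{align}
  \langle\lambda(s),F(y^*(s),w)\rangle&\ge0
    &&\text{for all $s$ and all $w\in\U$},\label{eq:a}\\
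  \textstyle\int_0^T\langle\lambda,F(y^*,u^*)\rangle\,ds&=0,\label{eq:b}\\
  \lambda(t_i^+)\circ\Delta_*&=\lambda(t_i^-)
    &&\text{on $T\Sigma_i$, for $1\le i\le k$},\label{eq:c}\\
  \lambda(T)&=p_0\,dG&&\text{on $T\Sigma_{k+1}$}.\label{eq:d}
\end{align}
Inequality \eqref{eq:a} holds at the ends of the arcs by continuity.

Because $F$ does not involve $c$, the $dc$-component of $\lambda$ is constant on
each arc. By \eqref{eq:c} and \eqref{eq:d} it equals $p_0$. Write
\[
  \lambda=p_0\,dc+p\,dx-e\,dt,\qquad\text{so that}\qquad
  \langle\lambda,F\rangle=\hat H-e .
\]
By \eqref{eq:a}, $e\le H$, and the integrand in \eqref{eq:b} is nonnegative. The
integrand therefore vanishes almost everywhere. With the adjoint equation, this
is item 1.

Any $s\in I_i$ is a limit of times in $I_i$ at which the integrand vanishes.
Along a subsequence $u^*$ converges to some $w\in\U$, and then
\begin{equation}\label{eq:attained}
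  \langle\lambda(s),F(y^*(s),w)\rangle=0 .
\end{equation}
So $e=H$ on all of $I_i$, and \eqref{eq:c} is item 2.

Suppose that $(p_0,p(T))=0$. Then $e(T)=H=0$, so $\lambda_{k+1}=0$. If
$\lambda_{i+1}=0$, then \eqref{eq:c} gives $\lambda_i=\kappa\,dh$ for some
$\kappa\in\R$. By (R3), the value $w$ in \eqref{eq:attained} at $s=t_i^-$ can be
chosen with $\dot h\ge a$, which forces $\kappa=0$. So the whole multiplier
vanishes, a contradiction. Hence $(p_0,p(T))\neq0$. If $M_f=M$, then
\eqref{eq:d} reads $p(T)=p_0\,dg$, and item 3 follows.

Finally, let $p_0=1$ and let both assumptions hold. For almost every $t$, the
function $\hat H(t,\cdot,\cdot,u^*(t))-H(t,\cdot,\cdot)$ is nonnegative and
vanishes at $(x^*(t),p(t))$. Its differential vanishes there too. So the state
and adjoint equations are Hamilton's equations for $H$, and each arc is an
integral curve of $Z$. By (R2) and (R3), the curve lies in $S^*$ exactly at
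$t_1^-,\dots,t_k^-$. By item 2, it jumps there by $\tilde\Delta$.
\end{proof}

\begin{remark}
A reset at time $0$ is shared by all competitors, so one may start just after it.
A fixed end-point with $(T,x_f)\in S$ is also allowed if (R3) holds at $T$: in
Step 1, treat the last arc like the others.
\end{remark}

\subsection{Invariance of the Symplectic Form}
From here on, Assumptions~\ref{ass:smooth} and~\ref{ass:reset} are in force. Let
$\omega_H=-d\vartheta_H$. This form restricts to $\omega=dx\wedge dp$ on each
slice $\{t=\text{const}\}$, and Hamilton's equations say that $i_Z\omega_H=0$.
Let $\varphi_\sigma$ be the flow of $Z$, and let $\varphi^{\mathcal H}_\sigma$,
$\sigma\ge0$, be the flow of the lifted system. For $\zeta\in\PP$, let
$P_i(\zeta)\in S^*$ be the $i$th impact point of its trajectory, if there is one.

The next lemma is the Poincar\'e--Cartan argument \cite[\S44]{Arnold} with resets
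included.

\begin{lemma}\label{lem:pieces}
The domain of $P_i$ is a countable disjoint union of Borel sets, on each of which
$P_i$ agrees with a smooth map $\psi$ from an open subset of $\PP$ to $S^*$ such
that $\psi^*\omega_H=\omega_H$. The same holds for $\varphi_\sigma^{\mathcal H}$,
with maps $\psi$ into $\PP$ that add $\sigma$ to $t$.
\end{lemma}

\begin{proof}
Two operations on a smooth map $\psi$ leave $\psi^*\omega_H$ unchanged. One is
composition with $\tilde\Delta$, by the exterior derivative of
\eqref{eq:action}. The other is passage to
$\zeta\mapsto\varphi_{\tau(\zeta)}(\psi(\zeta))$ for a smooth function $\tau$.
Indeed, $\mathcal L_Z\omega_H=0$, and the dependence of $\tau$ on $\zeta$ only
adds multiples of $Z\in\ker\omega_H$ to the differential.

Since $Z$ is transverse to $S^*$, the set
$\{(\zeta,\tau):\varphi_\tau(\zeta)\in S^*\}$ is a countable union of graphs of
smooth functions $\tau_\alpha$ on open sets. The time to the next impact is the
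least nonnegative $\tau_\alpha(\zeta)$, and the first index attaining it is a
Borel function of $\zeta$. Fix the number of impacts and the index at each of
them. On the resulting Borel set, both maps arise from the identity by the two
operations. For $\varphi_\sigma^{\mathcal H}$, the last operation uses the
remaining time $t(\zeta)+\sigma-t(\psi(\zeta))$.
\end{proof}

\begin{theorem}\label{thm:symplectic}
On any open set where $\varphi^{\mathcal H}_\sigma$ is $C^1$, it preserves
$\omega_H$ and the volume form $dt\wedge\omega_H^n$. For a time-independent
system, the flow on $T^*M$ likewise preserves $\omega$ and $\omega^n$.
\end{theorem}

\begin{proof}
Two $C^1$ maps have the same differential at almost every point where they agree,
since the exceptional points lie locally in a hypersurface. By
Lemma~\ref{lem:pieces}, $\omega_H$ is preserved almost everywhere on the open
set, and hence everywhere on it. The form $dt$ is also preserved. For the last
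statement, restrict to a slice.
\end{proof}

\section{Zeno Executions}\label{sec:zeno}
We recall two notions from \cite{COG} and isolate the structure of a mechanical
impact.

\begin{definition}[Steady Zeno Trajectory]
A trajectory of the lifted system is steady Zeno if infinitely many of its impact
points lie in one compact subset of $\PP$. The set of initial conditions at $t=0$
of such trajectories is $\mathcal N\subset T^*M$.
\end{definition}

\begin{definition}[Boundary Identity Property]
The lifted system has this property if $\tilde\Delta(\zeta_\nu)\to\zeta$ whenever
points $\zeta_\nu\in S^*$ converge to a point
$\zeta\in\overline{\tilde\Delta(S^*)}$.
\end{definition}

\begin{definition}[Mechanical Type]
The reset is of mechanical type if there is a function $h:\R\times M\to\R$ with
regular value $0$ such that $\dot h$ is independent of $u$ on $\{h=0\}$, the
guard is $S=\{h=0,\ \dot h>0\}$, and $\Delta$ maps $S$ injectively into
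$\{h=0,\ \dot h<0\}$.
\end{definition}

Elastic impacts are of this type, as are inelastic ones with a positive
coefficient of restitution. In \cite{COG}, Zeno trajectories are controlled by a
theorem of Clark and Bloch \cite{CB}. We count impacts instead, using the flux
measure familiar from billiards \cite[Chapter 6]{CFS}.

\begin{proposition}\label{prop:flux}
Suppose that $S$ lies in a closed embedded hypersurface. Let $\Omega$ be a Borel
subset of a slice $\{t=r\}$ such that no two trajectories from $\Omega$ share an
impact point. Then almost no trajectory from $\Omega$ is steady Zeno.
\end{proposition}

\begin{proof}
The maps $P_i|_\Omega$ are injective and have disjoint images. By
Lemma~\ref{lem:pieces}, each is pieced together from local diffeomorphisms from
the slice to $S^*$ that pull $\omega_H^n$ back to $\omega^n$. So for compact
$C\subset\PP$,
\[
  \int_\Omega\#\{i:P_i(\zeta)\in C\}\,|\omega^n|\le\int_{S^*\cap C}|\omega_H^n| .
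\]
The right side is finite, because $S^*\cap C$ lies in a compact part of a
hypersurface. The count is therefore finite almost everywhere. Now exhaust $\PP$
by countably many compact sets.
\end{proof}

\begin{theorem}\label{thm:zeno}
Suppose that either
\begin{enumerate}
\item[(a)] $S$ is closed and the lifted system has the boundary identity
property, or
\item[(b)] the reset is of mechanical type.
\end{enumerate}
Then $\mathcal N\cap T_x^*M$ is null in $T_x^*M$ for almost every $x\in M$. In
case (a), $\mathcal N$ is empty.
\end{theorem}

Case (a) gives \cite[Theorem 7.8]{COG} for the guards $S=h^{-1}(0)$ of
\cite[Definition 4.3]{COG}. Case (b) treats mechanical guards, which need not be
closed, and it does not require the boundary identity property. For an arbitrary
embedded guard that property alone is not enough; see Example~\ref{ex:zeno}.

\begin{proof}
(a) Let $\zeta_i$ be the impact points of a steady Zeno trajectory, at times
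$t_i$, and let $\zeta_i\to\zeta$ along a subsequence. The times increase, so they
converge. Along the same subsequence,
$\tilde\Delta(\zeta_{i-1})=\varphi_{t_{i-1}-t_i}(\zeta_i)\to\zeta$. The boundary
identity property now gives $\tilde\Delta(\zeta_i)\to\zeta$. The base point $q$
of $\zeta$ lies in the closed set $S$, so $\Delta(q)=q$ by continuity. This
contradicts $S\cap\Delta(S)=\emptyset$.

(b) First, $\tilde\Delta$ is injective. Two points with the same image have the
same base point. By \eqref{eq:jump}, their momenta and energies satisfy
$p'=p+\kappa h_x$ and $H'=H-\kappa h_t$ for some $\kappa$. Since $h_xf$ is
independent of $u$, we also have $H'=H+\kappa h_xf$. Thus $\kappa\dot h=0$, and
$\kappa=0$.

Let $B$ be the union of the orbits of $Z$ that are somewhere tangent to
$\{h=0\}\subset\PP$. It is the set of critical values of
$(\tau,\zeta)\mapsto\varphi_\tau(\zeta)$, where $h(\zeta)=0$. So it is
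$\sigma$-compact, and null by Sard's theorem. Being a union of orbits, it meets
every slice in a null set. By Lemma~\ref{lem:pieces}, the hybrid flow from one
slice to another pulls null sets back to null sets. Considering rational times,
we see that almost every trajectory from a given slice avoids $B$.

Let $\Omega$ consist of the points of $\{t=r,\ h<0\}$ whose trajectories avoid
$B$. Such a trajectory resets whenever $h$ reaches $0$, so $h<0$ between its
resets. It can thus be recovered from any of its impact points: flow backwards
until $t=r$ or $h=0$, in the latter case undo the reset, and repeat.
Proposition~\ref{prop:flux} shows that the steady Zeno points of $\{t=r,\ h<0\}$
form a null set.

Every steady Zeno trajectory has $h<0$ at some rational time $r$ just after its
first reset. Hence $\mathcal N$ lies in a countable union of preimages of null
sets, and is null. Fubini's theorem gives the statement about fibers.
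\end{proof}

\section{Example: Bouncing Ball}\label{sec:ball}
Consider a ball of unit mass above a table of height $b(t)$, with
\[
  \dot x^1=x^2,\qquad \dot x^2=u-\gamma,\qquad \ell=\tfrac12u^2,\qquad \U=\R .
\]
Here $h=b(t)-x^1$, and the reset $x^2\mapsto2\dot b-x^2$ is of mechanical type.
The Hamiltonian is $H=p_1x^2-\gamma p_2-\frac12p_2^2$. Use $(t,x^2)$ as
coordinates on $S$. The coefficients of $dx^2$ and $dt$ in \eqref{eq:jump} give
\[
  p_2^+=-p_2^-,\qquad
  p_1^+=-p_1^-+\frac{2(\gamma+\ddot b)}{x^2-\dot b}\,p_2^- ,
\]
where $x^2$ is the velocity before impact. This agrees with
\cite[Section 8]{COG} for a table at rest. For a moving table it differs from the
formula there by the term $\ddot b$ and the sign of $\dot b$.

Both assumptions hold. So every regular minimizer of a terminal cost problem
lifts to this system, and by Theorem~\ref{thm:zeno} almost no lifted trajectory
is steady Zeno.

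\section{Conclusions}
For a regular minimizer, the hybrid maximum principle is the first-order
condition for the finite-dimensional maps $\Psi$. The jump condition is the part
that comes from moving the impact points. Two matters lie outside the argument.

\subsection{Grazing and Zeno Minimizers}
At a tangential contact, a varied arc may reach the guard too early, and Step 1
fails. With infinitely many resets, the target of $\Psi$ is no longer
finite-dimensional.

\subsection{Spasmodic Zeno}
Proposition~\ref{prop:flux} counts impacts in compact sets only. It says nothing
about Zeno trajectories whose momenta escape to infinity.

\appendix
\section{The Role of the Hypotheses}\label{app}
For a closed guard and end-points off it, regularity excludes no minimizer for
which the conclusion of \cite[Theorem 4.8]{COG} holds.

\begin{proposition}
Let $S$ be closed, and let Assumptions~\ref{ass:smooth} and~\ref{ass:reset} hold.
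Let $(x^*,u^*)$ be a minimizer with $x^*$ piecewise continuous and with $(0,x_0)$
and $(T,x^*(T^-))$ outside $S$. If $x^*$ lifts to a trajectory $(t,x^*,p)$ of the
lifted system, then $x^*$ with the control $u(t,x^*,p)$ is a regular minimizer.
\end{proposition}

\begin{proof}
This control is bounded, and it generates $x^*$ because
$\partial_pH=f(t,x,u(t,x,p))$. It minimizes $\ell+\langle p,f\rangle$ and gives
the same velocity as $u^*$, so it costs no more than $u^*$. Every reset is a
discontinuity of $x^*$, so (R1) holds. Every contact with $\overline S=S$ is a
reset, so (R2) holds. The lift jumps only where $Zh>0$, so (R3) holds.
\end{proof}

Minimizers that are not regular do occur, and the conclusion can fail for each of
the following reasons. After the first example, $\U=\R$ and $\ell=u^2/2$.

\begin{example}[Unbounded control]
Ball and Mizel \cite{BM} give smooth Lagrangians, superlinear in $u=\dot x$ and
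with $\ell_{uu}>0$, whose minimizers have unbounded velocity. A Hamiltonian arc
on a compact interval has bounded velocity.
\end{example}

\begin{example}[Edge of the guard]
Let $\dot x=(1,u)$ in $\R^2$, let $S_0=\{0\}\times(-\infty,1)$, and let $\Delta$
be translation by $(5,0)$. A trajectory from $(-1,0)$ to $(1,0)$ in time $2$
cannot reset. The minimizer is the broken line through $(0,1)$, whereas the
trajectories of $H=p_1-p_2^2/2$ are straight.
\end{example}

\begin{example}[Ending on the guard]
Let $\dot x=u$, $x_0=0$, $T=1$, $S_0=\{1\}$ and $\Delta(1)=-100$. Let $g=-2x$,
evaluated before any reset at time $T$. The minimizer is $x^*(t)=t$. Its momentum
is $-1$, whereas $dg=-2$.
\end{example}

\begin{example}[Tangential reset]
Let $\dot x=(1,0)$, let $S_0$ be the zero set of $h=(x^1)^3-x^2$, and let
$\Delta$ be translation by $(1,0)$. For $T=2$, the only state trajectory from
$(-1,0)$ resets at the origin. No point of $S^*$ lies over the origin, so the
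lifted system does not reset there.
\end{example}

The last example concerns Theorem~\ref{thm:zeno}.

\begin{example}[A guard that is not closed]\label{ex:zeno}
Let $\dot x=(1,0)$, so that $H=p_1$, and put $J_j=(2^{-j},2^{1-j})$ for $j\ge1$.
Let $S_0$ consist of the two open halves of each segment $\{0\}\times J_j$. Let
$\Delta$ translate these halves onto $\{-4^{-j}\}\times J_{j+1}$ and
$\{-2\cdot4^{-j}\}\times J_{j+1}$. Then $\tilde\Delta$ leaves $p$ unchanged. The
closures of $S_0$ and $\Delta(S_0)$ meet only at the origin, and the boundary
identity property holds. Yet every initial condition with $x^1<0$ and irrational
$x^2\in(0,1)$ is steady Zeno. This system does not have the quasi-smooth
dependence property assumed in \cite{COG}.
\end{example}

\end{document}
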